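\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\csum}{\sum\nolimits^{\circ}}
\newcommand{\Oin}{\Omega_{\mathrm{in}}}
\newcommand{\Oout}{\Omega_{\mathrm{out}}}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\grad}{grad}

\title{A sharp threshold for robust point-set registration\\ by non-convex gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
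\maketitle

\begin{abstract}
We consider the recovery of a rotation of $\R^d$ from $N$ pairs of points, a fraction $p$ of which are random outliers, by the gradient flow of the least unsquared deviation on the special orthogonal group. Orozco Bohorquez, Khoo and Ying proved exact recovery when $(1-p)^2N\gtrsim d^3(d+\log N)$. We show that for large $d$ and $N/d$ the true threshold is $(1-p)^2N=d/4$. Below it, no trajectory converges to the ground truth. Above it, the ground truth is the unique minimizer, and for large samples the flow reaches it in finite time from a uniformly random rotation. For all $N\gg d$, the same holds from almost every rotation if the loss is smoothed during an initial phase. We also enlarge the known basin of attraction in every dimension.
\end{abstract}

\section{Introduction}

This paper concerns the alignment of two point clouds when almost all correspondences between them are wrong. We use the model of \cite{OKY}. Fix a ground truth $R_0\in\SO(d)$ and a set $\cC\subsetneq\{1,\dots,N\}$ of corrupted indices, both unknown. One observes independent pairs $(x_i,y_i)$ with
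\begin{equation}\label{eq:model}
x_i\sim\mathrm{Unif}(\mathbb S^{d-1}),\qquad
\begin{cases}
y_i=R_0x_i, & i\notin\cC,\\
y_i\sim\mathrm{Unif}(\mathbb S^{d-1})\text{ independent of }x_i, & i\in\cC.
\end{cases}
\end{equation}
The corruption level is $p=|\cC|/N$. There are $m=pN$ outliers and $n=(1-p)N$ inliers. The rotation is estimated by minimizing the least unsquared deviation (LUD)
\[
L(R)=\frac1N\sum_{i=1}^N\|Rx_i-y_i\|
\]
over $\SO(d)$, following the flow of its Riemannian generalized gradient,
\begin{equation}\label{eq:flow}
\frac{dR}{dt}\in-\partial_RL(R).
\end{equation}
We determine how much corruption this flow tolerates. Distance to the ground truth is measured by the largest rotation angle and by the normalized Frobenius norm,
\[
\sigma(R)=\|\log(R_0^\top R)\|_2\in[0,\pi],\qquad \rho(R)=\|R-R_0\|_F/\sqrt d\le\min\{\sigma(R),2\}.
\]

\subsection{Previous approaches}

The closest work is that of Orozco Bohorquez, Khoo and Ying \cite{OKY}. They show that minimizing $L$ over a convex set containing $\SO(d)$ fails once $p$ exceeds about $0.6$. Their main theorem states that, with high probability, \eqref{eq:flow} reaches $R_0$ in finite time provided
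\begin{equation}\label{eq:old}
\sigma(R(0))<\pi-C\left(\frac{d^3(d+\log N)}{(1-p)^2N}\right)^{1/4}.
\end{equation}
This requires $(1-p)^2N\gtrsim d^3(d+\log N)$. We know of no later improvement of \eqref{eq:old}, and of no converse.

Other estimators have been analyzed since. Amir, Kovalsky and Dym \cite{AKD} give a symmetrized convex relaxation, which is exact when the inliers outweigh the outliers along every direction. For a Gaussian version of \eqref{eq:model}, Wu, Khoo and Wang \cite{WKW} identify the inliers by comparing the Gram matrices of the two clouds, when $n\gtrsim\sqrt{(N+d)\log N}$ and $d\gtrsim\log N$. Their method does not optimize over rotations, and for $d\gg\log N$ it works below the threshold found here. Our threshold is a property of the LUD and is not an information-theoretic limit.

Unsquared losses are also used in synchronization \cite{WS,LLS} and subspace recovery \cite{MZL,Zhu}. In the latter setting, non-convex formulations are known to tolerate a number of random outliers quadratic in the number of inliers.

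Our proofs borrow three ideas. The use of $\sigma$ as a Lyapunov function for \eqref{eq:flow} is from \cite{OKY}. The majorization of the loss by weighted least squares underlies the algorithm of Verboon and Heiser \cite{VH}. The principle that smooth gradient dynamics avoid strict saddles is taken from \cite{Lee,BRTW}.

\subsection{Our contributions}

The behavior of the flow is governed by the parameter
\[
\gamma:=\frac{\sqrt{md}}{2n}=\frac1{2(1-p)}\sqrt{\frac{pd}{N}}.
\]
\begin{itemize}
\item We prove that exact recovery has a sharp threshold at $\gamma=1$ when $d$ and $N/d$ are large. Equivalently, the critical corruption level is $p=1-(\frac12+o(1))\sqrt{d/N}$.
\item We show that no informative initialization is needed, all the way to the threshold.
\item We show that the transition is discontinuous: the error $\rho$ of the minimizer jumps from $0$ to at least $1/\sqrt2$.
\item In every dimension, we remove the factor $d^3$ from \eqref{eq:old} and improve the exponent $1/4$ to $1/2$.
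\end{itemize}

\subsection{Summary of results}

The letters $c,C$ denote positive universal constants, which may change from line to line unless they carry a subscript. Reaching $R_0$ by time $T$ means that $R(t)=R_0$ for all $t\ge T$.

\begin{theorem}[Sharp threshold from a random initial point]\label{thm:main}
For every $\eps\in(0,1)$ there is $d_0$ such that the following holds for all $d\ge d_0$.
\begin{enumerate}
\item[(i)] Let $\gamma\le1-\eps$ and $N\ge N_0(d,\eps)$. Let $R(0)$ be Haar distributed and independent of the data. With probability at least $1-\eps$, every solution of \eqref{eq:flow} started at $R(0)$ reaches $R_0$ in finite time.
\item[(ii)] Let $\gamma\ge1+\eps$, with $N$ arbitrary. With probability at least $1-\eps$, we have $0\notin\partial_RL(R_0)$, and no solution of \eqref{eq:flow} converges to $R_0$.
\end{enumerate}
\end{theorem}

The number $N_0$ comes from a compactness argument and is not explicit. The next theorem locates the same threshold as soon as $N/d$ is large. Its global statement uses the smoothed loss
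\[
L_\mu(R)=\frac1N\sum_{i=1}^N\sqrt{\|Rx_i-y_i\|^2+\mu^2}.
\]

\begin{theorem}[Sharp threshold for all $N\gg d$]\label{thm:high}
There are universal $c_1,c_2>0$ with the following property. Fix $\eps\in(0,1)$ and $\mu\in(0,c_2\eps]$, and put $\cB=\{R:\sigma(R)<c_1\sqrt\eps\}$. Let $d\to\infty$ and $N/d\to\infty$, at arbitrary rates. If $\gamma\le1-\eps$, then with probability tending to one:
\begin{enumerate}
\item[(i)] $L(R)-L(R_0)\ge\frac12\eps(1-p)\rho(R)$ for all $R\in\SO(d)$.
\item[(ii)] Every solution of \eqref{eq:flow} started in $\cB$ reaches $R_0$ by time $3d\rho(R(0))/(\eps(1-p))$.
\item[(iii)] From almost every point of $\SO(d)$, the gradient flow of $L_\mu$ converges to a point of $\cB$. Switching to \eqref{eq:flow} at any sufficiently late time therefore recovers $R_0$ exactly.
\end{enumerate}
If instead $1+\eps\le\gamma\le1/\eps$, then with probability tending to one:
\begin{enumerate}
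\item[(iv)] Every minimizer $\hat R$ of $L$ over $\SO(d)$ has $\rho(\hat R)\ge1/\sqrt2-\eps$.
\end{enumerate}
\end{theorem}

Our last result is non-asymptotic and can be compared directly with \eqref{eq:old}.

\begin{theorem}[Exact recovery in every dimension]\label{thm:all}
Let $d\ge2$, and suppose that
\[
\eta:=\frac{C_0}{1-p}\sqrt{\frac{d+\log N}{N}}<1,
\]
where $C_0$ is universal. With probability at least $1-C/N$ the following holds. The least squares estimator over $\SO(d)$ has $\sigma\le\eta$. Moreover, if $\sigma(R(0))<\pi(1-\eta)$, and either $N\ge d^2\log d$ or $\sigma(R(0))<1/4$, then every solution of \eqref{eq:flow} reaches $R_0$ by time
\[
\frac d{1-p}\int_0^{\sigma(R(0))}\frac{ds}{\cos(s/2)-\eta}.
\]
\end{theorem}

The margin in \eqref{eq:old} has order $d^{3/4}\sqrt\eta$, whereas ours has order $\eta$. The condition $N\ge d^2\log d$ loses nothing in this comparison, since \eqref{eq:old} is void unless $N\gtrsim d^4$.

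\subsection{Organization}

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:all} proves Theorem~\ref{thm:all}. Section~\ref{sec:high} proves Theorem~\ref{thm:high} by comparing the outliers with a random linear function. Section~\ref{sec:main} removes the smoothing and proves Theorem~\ref{thm:main}. The estimates for the outliers and a random matrix computation are in the appendices.

\section{Preliminaries}\label{sec:pre}

By rotation invariance we take $R_0=I$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\sk A=(A-A^\top)/2$. We write
\[
r_i=Rx_i-y_i,\qquad\tau_i=\ip{y_i}{Rx_i},\qquad f_\mu(\tau)=\sqrt{2-2\tau+\mu^2},\qquad w_\mu=1/f_\mu.
\]
Thus $\|r_i\|=f_0(\tau_i)$, $f_\mu'=-w_\mu$ and $f_\mu''=-w_\mu^3$. Centered sums over the outliers are denoted by $\csum\xi_i=\sum_{i\in\cC}(\xi_i-\E\xi_i)$. The linear part of the outlier loss is represented by
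\[
G=\frac d{\sqrt2\,n}\sum_{i\in\cC}y_ix_i^\top.
\]

\subsection{Concentration inequalities}

Let $x$ be uniform on the sphere and $v$ a unit vector. For $k\ge2$ and $s\in[0,1]$ we have the standard bounds
\begin{equation}\label{eq:sphere}
\E|\ip vx|\ge\sqrt{\frac2{\pi d}},\qquad\E|\ip vx|^k\le\Big(\frac kd\Big)^{k/2},\qquad\mathbb P\{\ip vx\ge s\}\le(1-s^2)^{\frac{d-1}2}.
\end{equation}
The matrix norm $\Lambda(\Delta)=d\,\E\|\Delta x\|$ satisfies
\begin{equation}\label{eq:Lambda}
\max\Big\{\sqrt{2/\pi}\,\|\Delta\|_F,\ \|\Delta\|_F-2\|\Delta\|_2\Big\}\le\Lambda(\Delta)/\sqrt d\le\|\Delta\|_F.
\end{equation}
The upper bound is Jensen's inequality. The first lower bound follows from \eqref{eq:sphere} and the inequality $(\sum s_j^2z_j^2)^{1/2}\ge\sum s_j^2|z_j|$, valid when $\sum s_j^2=1$. The second follows from the Poincar\'e inequality $\mathrm{Var}\|\Delta x\|\le\|\Delta\|_2^2/(d-1)$.

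If $X$ has $k$ independent uniform columns, then with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:cov}
\Big\|\frac dkXX^\top-I\Big\|_2\le C\Big(\sqrt{\frac{d+u}k}+\frac{d+u}k\Big);
\end{equation}
see \cite[Theorem 4.6.1]{V}. This applies in particular to $\Sigma:=\frac dn\sum_{i\notin\cC}x_ix_i^\top$.

Let $z_i$ be independent, let $\zeta_i$ be independent random signs, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give
\begin{equation}\label{eq:contr}
\E\sup_g\Big|\sum_i\big(\xi(z_i)\psi(g(z_i))-\E\,\xi(z_i)\psi(g(z_i))\big)\Big|\le4\,\E\sup_g\Big|\sum_i\zeta_i\xi(z_i)g(z_i)\Big|.
\end{equation}

Call a family $g_\vartheta(z)$, indexed by a subset of $\R^D$, \emph{semialgebraic} if for fixed $z,s$ the condition $g_\vartheta(z)>s$ is a fixed Boolean combination of at most $C$ polynomial inequalities in $\vartheta$ of degree at most $C$. Its subgraphs have VC dimension at most $CD$ \cite{GJ}. The bound of Gin\'e and Guillou \cite[Proposition 2.1]{GG} and Bousquet's inequality \cite{B} then give the following.

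\begin{theorem}[\cite{GJ,GG,B}]\label{thm:vc}
Let $z_1,\dots,z_k$ be i.i.d., and let $g_\vartheta$ be semialgebraic with $|g_\vartheta|\le b$ and $\E g_\vartheta^2\le v^2\le b^2$. Put $V=D\log(eb/v)$. Then
\[
\E\sup_\vartheta\Big|\sum_{i}\big(g_\vartheta(z_i)-\E g_\vartheta\big)\Big|\le C(v\sqrt{kV}+bV).
\]
With probability at least $1-e^{-u}$, the supremum obeys the same bound with $V+u$ in place of $V$.
\end{theorem}

In each application, $g_\vartheta$ is obtained from a bounded number of inner products such as $\ip y{RSx}$ by a bounded number of arithmetic operations, square roots and comparisons. These families are semialgebraic with $D\le2d^2$.

\subsection{Dynamical systems on $\SO(d)$}

We work with $F=\frac d{1-p}L=\frac dn\sum_i\|r_i\|$. One unit of time for the flow of $F$ equals $d/(1-p)$ units for \eqref{eq:flow}. The flow of $F$ is $\dot R=-R\Omega$, where $\Omega=\Oin+\Oout$ and
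\[
\Oin=\frac dn\sum_{i\notin\cC}\sk(R^\top\beta_ix_i^\top),\qquad\Oout=\frac dn\sum_{i\in\cC}\sk(R^\top\beta_ix_i^\top).
\]
Here $\beta_i=r_i/\|r_i\|$ if $r_i\ne0$, and otherwise $\beta_i$ is any vector in the unit ball. Statements about $\Omega$ refer to all such choices. Almost surely, at most one outlier has $r_i=0$ at any given $R$, because $\ip{x_i}{x_j}\ne\ip{y_i}{y_j}$ for distinct outliers. By linear independence, at most $d$ inliers have $r_i=0$ at any $R\ne I$.

A \emph{planar generator} is a matrix $J=v_2v_1^\top-v_1v_2^\top$ with $v_1,v_2$ orthonormal, and $P=-J^2$ is the projection onto its plane. Every $R\ne I$ has a \emph{leading} generator, for which, with $\sigma=\sigma(R)$,
\begin{equation}\label{eq:lead}
RP=\cos\sigma\,P+\sin\sigma\,J,\qquad RJ=\cos\sigma\,J-\sin\sigma\,P.
\end{equation}
The statements about $J$ in the next lemma are essentially those of \cite[Sections 4 and 5.1]{OKY}.

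\begin{lemma}[Dynamics of $\sigma$ and $\rho$]\label{lem:dyn}
Let $J$ be a leading generator of $R\ne I$, and let $K=\sk R$. With the convention $0/0=0$,
\[
\ip\Oin J=\sin\sigma\,\frac dn\sum_{i\notin\cC}\frac{\|Px_i\|^2}{\|r_i\|},\qquad
\ip\Oin K=\frac dn\sum_{i\notin\cC}\frac{\|Kx_i\|^2}{\|r_i\|}.
\]
Along the flow, at almost every time with $0<\sigma<\pi$, we have $\dot\sigma=-\frac12\ip\Omega J$ and $\dot\rho=-\ip\Omega K/(d\rho)$.
\end{lemma}

\begin{proof}
An inlier with $r_i=0$ has $Jx_i=Kx_i=0$. For any other inlier and any skew $S$, we have $\ip{\beta_i}{RSx_i}=-x_i^\top RSx_i/\|r_i\|$. The first two formulas follow from \eqref{eq:lead} and from $x^\top RKx=\frac12x^\top(R^2-I)x=-\|Kx\|^2$.

Next, $\cos\sigma=\min_{\|v\|=1}v^\top Rv$, and every unit vector in the leading plane attains the minimum. At times of differentiability we therefore have
\[
\frac d{dt}\cos\sigma=\tfrac12\ip{\dot R}P=-\tfrac12\ip\Omega{R^\top P}=\tfrac12\sin\sigma\ip\Omega J.
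\]
Finally, the derivative of $\frac12\|R-I\|_F^2$ is $-\ip{R-I}{R\Omega}=-\ip\Omega K$.
\end{proof}

Write $\partial_S$ and $\partial_S^2$ for the derivatives along $s\mapsto Re^{sS}$ at $s=0$. A \emph{second-order critical point} of $Z$ is a point where $\partial_SZ=0$ and $\partial_S^2Z\ge0$ for all skew $S$. For $Z=-\ip M\cdot$ we have $\partial_SZ=-\ip M{RS}$ and $\partial_J^2Z=\ip M{RP}$.

\begin{lemma}[Angle at a critical point]\label{lem:angle}
Let $J$ be a leading generator of $R$, let $A\succeq0$ be symmetric, and let $\delta\ge0$. If $\ip{A+E}{RJ}=0$ and $\ip{A+E}{RP}\ge-\delta$, then $\ip AP\,\sigma(R)\le\pi(4\|E\|_2+\delta)$.
\end{lemma}

\begin{proof}
Put $\alpha=\ip AP$. By \eqref{eq:lead}, $\alpha\sin\sigma\le2\|E\|_2$ and $-\alpha\cos\sigma\le2\|E\|_2+\delta$. For $\sigma\le\pi/2$, use $\sin\sigma\ge2\sigma/\pi$. Otherwise use $\sin\sigma-\cos\sigma\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}: Exact recovery in every dimension}\label{sec:all}

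The gain in dimension over \eqref{eq:old} comes from the following estimate, proved in Appendix~\ref{app:out}.

\begin{lemma}[Gradient of the corrupted terms]\label{lem:out1}
Let $\eta_0=\sqrt{N(d+\log N)}/n\le1$. With probability at least $1-C/N$, we have $\|G\|_2\le C\eta_0$, and $\|\Oout\|_2\le C\eta_0$ at every $R$ with $\sigma(R)\le1/4$. If $N\ge d^2\log d$, the latter bound holds on all of $\SO(d)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Note that $\eta=C_0\eta_0$. By \eqref{eq:cov} we may also assume $\|\Sigma-I\|_2\le C\eta_0$. Every inlier has $\|r_i\|\le2\sin(\sigma/2)$. In the region covered by Lemma~\ref{lem:out1}, Lemma~\ref{lem:dyn} therefore gives
\[
\dot\sigma\le-\tfrac12\cos(\sigma/2)\ip\Sigma P+\|\Oout\|_2\le-\cos(\sigma/2)+\eta
\]
for $0<\sigma<\pi$, provided $C_0$ is large. The right side is negative for $\sigma<\pi(1-\eta)$. Hence $\sigma$ decreases to zero within the stated time and cannot become positive again. The least squares estimator maximizes $\ip{\Sigma+\sqrt2G}\cdot$, so it has $\sigma\le\eta$ by Lemma~\ref{lem:angle}.
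\end{proof}

\section{Proof of Theorem~\ref{thm:high}: The threshold in high dimension}\label{sec:high}

Throughout this section $d\to\infty$, $N/d\to\infty$, and $\gamma$ is bounded. Since $N=n+4\gamma^2n^2/d$, also $n/d\to\infty$. By passing to subsequences we assume that $\gamma$ converges. All assertions hold with probability tending to one. Terms $o(\cdot)$ are meant in probability, uniformly over the rotations, matrices and vectors involved.

We use three lemmas, concerning the inliers, the outliers and the matrix $G$.

\begin{lemma}[Uncorrupted terms]\label{lem:in}
We have $\|\Sigma-I\|_2=o(1)$, and $\frac dn\sum_{i\notin\cC}\|\Delta x_i\|=(1+o(1))\Lambda(\Delta)$ for all $\Delta$. Moreover, let $\mu\ge0$ and $\varrho=(\rho(R)^2+\mu^2)^{1/2}>0$. Then
\begin{equation}\label{eq:Alow}
\frac dn\sum_{i\notin\cC}\frac{\ip v{x_i}^2}{f_\mu(\tau_i)}\ge\frac1{2\varrho}
\end{equation}
for every unit vector $v$ orthogonal to those $x_i$ for which the denominator vanishes.
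\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:cov}. By \eqref{eq:contr},
\[
\E\sup_{\|v\|=1}\Big|\frac1n\sum_{i\notin\cC}|\ip v{x_i}|-\E|\ip vx|\Big|\le\frac4{\sqrt n},
\]
which is $o(\E|\ip vx|)$. This proves the second claim for $\Delta$ of rank one. The general case follows by averaging, because $\|\Delta x\|=\sqrt{\pi/2}\,\E_g|\ip{\Delta^\top g}x|$ for a standard Gaussian vector $g$.

Finally, the bound on $\Sigma$ gives $\frac1n\sum_{i\notin\cC}f_\mu(\tau_i)\le(1+o(1))\varrho$. By Cauchy--Schwarz, the left side of \eqref{eq:Alow} is at least
\[
\frac{d\big(\frac1n\sum_{i\notin\cC}|\ip v{x_i}|\big)^2}{\frac1n\sum_{i\notin\cC}f_\mu(\tau_i)}\ge\frac{2/\pi-o(1)}\varrho.\qedhere
\]
\end{proof}

\begin{lemma}[Corrupted terms]\label{lem:out2}
We have $\|G\|_2=O(1)$ and $\|\Oout+\sk(R^\top G)\|_F=o(\sqrt d)$. If $\gamma\le1$, there is in addition a universal $C_1\ge1$ such that:
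\begin{enumerate}
\item[(a)] $\|\Oout\|_2\le C_1$ whenever $\sigma(R)\le1/4$.
\item[(b)] Let $\mu\in[(d/n)^{1/10},1]$ be deterministic. Put $\kappa=\sqrt2\,w_\mu(0)\in[\frac12,1]$ and $E_\mu(R)=\frac dn\csum w_\mu(\tau_i)y_ix_i^\top$. For all $R$ and all planar generators $J$,
\[
\|E_\mu(R)\|_2\le C_1,\quad\|E_\mu(R)-\kappa G\|_*=o(d),\quad\frac dn\csum w_\mu(\tau_i)^3\ip{y_i}{RJx_i}^2\ge-o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}See Appendix~\ref{app:out}.\end{proof}

\begin{lemma}[Nuclear norm of $aI+G$]\label{lem:rmt}
Write $\gamma$ also for its limit. Then $\Tr G=o(d)$ and $\|\sk G\|_F=(\gamma+o(1))\sqrt d$. Uniformly for bounded $a>0$, we have $\frac1d\|aI+G\|_*=\phi(a)+o(1)$, where $\phi$ is deterministic. The function
\[
a\mapsto\phi(a)-a-\frac{\gamma^2}{2a}
\]
is nondecreasing on $(0,\infty)$ and vanishes for $a\ge\sqrt2\gamma$.
\end{lemma}

\begin{proof}See Appendix~\ref{app:rmt}.\end{proof}

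\subsection{Global minimizers}

The norm of $\sk G$ determines how much the outliers can gain from an infinitesimal rotation. The next lemma shows that the same constant controls the gain on the whole group.

\begin{lemma}\label{lem:key}
For all $R\in\SO(d)$, $\ip G{R-I}\le(\gamma+o(1))\Lambda(R-I)$.
\end{lemma}

\begin{proof}
If $\gamma\to0$, this follows from $\E\|G\|_F^2=2\gamma^2d$ and \eqref{eq:Lambda}. Otherwise put $\Delta=R-I$ and fix $\rho_1>0$.

Suppose $\rho=\rho(R)\ge\rho_1$, and take $a=\gamma/\rho$. Since $\Tr R=d(1-\rho^2/2)$, Lemma~\ref{lem:rmt} gives
\begin{equation}\label{eq:dual}
\ip G\Delta\le\|aI+G\|_*-a\Tr R-\Tr G\le d\Big(\frac{\gamma^2}{2a}+\frac{a\rho^2}2+o(1)\Big).
\end{equation}
The right side is $d(\gamma\rho+o(1))$, while $\Lambda(\Delta)\ge d\rho-4\sqrt d$. This proves the claim for such $R$.

Suppose $\rho<\rho_1$. The symmetric part of $\Delta$ is $-\frac12\Delta^\top\Delta$. Hence the symmetric part of $G$ contributes at most $\frac12\|G\|_2\|\Delta\|_F^2=O(\rho_1)\Lambda(\Delta)$. Split the singular value decomposition as $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ carries the $k=\lceil\sqrt d\rceil$ largest singular values. Then $\|\Delta_2\|_2\le\|\Delta\|_F/\sqrt k$ and $\Lambda(\Delta_2)\le\Lambda(\Delta)$. Applying \eqref{eq:Lambda} to $\Delta_2$ gives
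\[
\ip{\sk G}\Delta\le\sqrt k\,\|G\|_2\|\Delta\|_F+\|\sk G\|_F\Big(\frac{\Lambda(\Delta)}{\sqrt d}+\frac{2\|\Delta\|_F}{\sqrt k}\Big)=(\gamma+o(1))\Lambda(\Delta).
\]
The lemma follows because $\rho_1$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}(i) and (iv)]
Integrate the Frobenius estimate of Lemma~\ref{lem:out2} along a shortest geodesic from $I$ to $R$, which has length at most $\frac\pi2\|R-I\|_F$. Together with Lemma~\ref{lem:in}, this gives
\begin{equation}\label{eq:value}
F(R)-F(I)=(1+o(1))\Lambda(R-I)-\ip G{R-I}\ge(1-\gamma-o(1))\Lambda(R-I).
\end{equation}
Part (i) follows from \eqref{eq:Lambda}.

For (iv), take $a=\sqrt2\gamma$, and let $R_*$ maximize $\ip{aI+G}\cdot$ over $\SO(d)$. The maximum is within $2\|aI+G\|_2=O(1)$ of the nuclear norm. Thus both inequalities in \eqref{eq:dual} are equalities up to $o(d)$ for this $a$ and $R_*$. With $\rho_*=\rho(R_*)$, this reads
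\[
\ip G{R_*-I}=d\Big(\gamma\rho_*+\frac{(\gamma-a\rho_*)^2}{2a}+o(1)\Big).
\]
Lemma~\ref{lem:key} forces $\rho_*=1/\sqrt2+o(1)$. Now \eqref{eq:value} and $\Lambda(R-I)\le d\rho(R)$ yield
\[
-(\gamma-1+o(1))\,d\rho(\hat R)\le F(\hat R)-F(I)\le F(R_*)-F(I)\le-(\gamma-1-o(1))\,d/\sqrt2.\qedhere
\]
\end{proof}

\subsection{Convergence in finite time}

\begin{proof}[Proof of Theorem~\ref{thm:high}(ii)]
Put $\theta_1=\sqrt\eps/4$ and $\theta=\theta_1/(8C_1)$, and define $c_1$ by $\theta=c_1\sqrt\eps$. Suppose $0<\sigma\le\theta_1$. The decomposition of $R$ into planar rotations gives $\|Kx\|\ge\cos(\sigma/2)\|(R-I)x\|$. Lemmas~\ref{lem:dyn} and~\ref{lem:in} then give
\[
\ip\Oin K\ge(\cos(\sigma/2)-o(1))\Lambda(K).
\]
Since $2RK=R^2-I$, Lemma~\ref{lem:key} applied to $R^2$ gives $\ip G{RK}\le(\gamma+o(1))\Lambda(K)$. By Lemma~\ref{lem:out2}, we conclude that $\ip\Omega K\ge\frac\eps2\Lambda(K)\ge\frac\eps3d\rho$. Using also \eqref{eq:Alow} in the leading plane and Lemma~\ref{lem:out2}(a), we obtain
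\[
\dot\rho\le-\frac\eps3,\qquad\dot\sigma\le-\frac{\sin\sigma}{2\rho}+C_1.
\]
A solution started in $\cB$ has $\rho\le\theta$ until $\sigma$ first equals $\theta_1$. But $\dot\sigma<0$ when $\rho\le\theta$ and $\theta_1/2\le\sigma\le\theta_1$, so $\sigma$ never reaches $\theta_1$. Thus $\rho$ vanishes by time $3\rho(R(0))/\eps$ and remains zero. Rescaling time gives the claim.
\end{proof}

\subsection{Distant critical points are strict saddles}

We now show that a second-order critical point nearly maximizes $\ip{aI+G}\cdot$, where $1/a$ is its own typical inlier residual. Lemma~\ref{lem:rmt} then bounds its error by $\gamma/a$, which for $\gamma<1$ is possible only near $I$. We give the argument in deterministic form, since it is used again in Section~\ref{sec:main}. Set
\[
\rho_0=\frac\theta{2\pi(4C_1+1)},\qquad\delta=c_3\eps^2\rho_0^3,
\]
where $c_3$ is a small universal constant.

\begin{definition}\label{def:tame}
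A function $Z\in C^2(\SO(d))$ is \emph{tame} if for every $R$ there is a matrix $E$ with $\|E\|_2\le C_1$ such that
\begin{gather}
\partial_SZ(R)=-\ip E{RS},\qquad\partial_J^2Z(R)\le\ip E{RP}+\delta,\label{eq:T1}\\
\|aI+E\|_*-\|(1-\eps)aI+E\|_*\ge d\Big(\eps a-\frac{\eps(1-\eps)}{2a}-\delta\Big),\label{eq:T2}
\end{gather}
for all skew $S$, all planar generators $J$, and all $a\in[1/3,1/\rho_0]$.
\end{definition}

Since $E$ ranges over a compact set, the tame functions form a closed subset of $C^2(\SO(d))$.

\begin{lemma}\label{lem:tame}
If $\gamma\le1-\eps$ and $\mu\in[(d/n)^{1/10},1]$, then $Z_\mu=\frac dn\csum f_\mu(\tau_i)$ is tame with probability tending to one.
\end{lemma}

\begin{proof}
Take $E=E_\mu(R)$. Differentiation gives $\partial_SZ_\mu=-\ip E{RS}$ and
\[
\partial_J^2Z_\mu=\ip E{RP}-\frac dn\csum w_\mu(\tau_i)^3\ip{y_i}{RJx_i}^2.
\]
So \eqref{eq:T1} follows from Lemma~\ref{lem:out2}(b). That lemma also gives $\frac1d\|aI+E\|_*=\kappa\phi(a/\kappa)+o(1)$. For $b=(1-\eps)a$, the monotonicity in Lemma~\ref{lem:rmt} yields
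\[
\kappa\phi(a/\kappa)-\kappa\phi(b/\kappa)\ge(a-b)\Big(1-\frac{\kappa^2\gamma^2}{2ab}\Big)\ge\eps a-\frac{\eps(1-\eps)}{2a}.\qedhere
\]
\end{proof}

\begin{lemma}[Location of second-order critical points]\label{lem:socp}
Let $d\ge1/\delta$, let $Z$ be tame, and let $R\ne I$. Suppose that a number $\varrho>0$ and a symmetric matrix $A$ satisfy
\[
0\le\varrho^2-\rho(R)^2\le\frac{\eps\rho_0^2}2,\qquad A\succeq\frac I{2\varrho},\qquad\|A-I/\varrho\|_*\le\delta d\ \text{ if }\varrho\ge\rho_0.
\]
If $R$ is a second-order critical point of $Z-\ip A\cdot$, then $R\in\cB$.
\end{lemma}

\begin{proof}
Let $E$ be as in Definition~\ref{def:tame}, and put $M=A+E$. By \eqref{eq:T1}, the matrix $H=R^\top M$ is symmetric, and $\ip HP\ge-\delta$ for every orthogonal projection $P$ of rank two.

Suppose that $\varrho\ge\rho_0$, and put $a=1/\varrho\in[1/3,1/\rho_0]$. Then $\|M\|_*\le Cd/\rho_0$. The eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $H$ satisfy $\lambda_1+\lambda_j\ge-\delta$ for $j\ge2$. Hence $\lambda_j\ge-\delta/2$ for $j\ge2$, and $\lambda_1\ge-\delta-\|M\|_*/(d-1)$. As $d\ge1/\delta$, it follows that
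\[
\|M\|_*-\ip MR=\sum_j(|\lambda_j|-\lambda_j)\le C\delta d/\rho_0.
\]
Replacing $A$ by $aI$, we get $\ip{aI+E}R\ge\|aI+E\|_*-C\delta d/\rho_0$. Subtract the inequality $\ip{(1-\eps)aI+E}R\le\|(1-\eps)aI+E\|_*$ and apply \eqref{eq:T2}. With $\rho=\rho(R)$, the result is
\[
\eps a\Big(1-\frac{\rho^2}2\Big)\ge\eps a-\frac{\eps(1-\eps)}{2a}-\frac{C\delta}{\rho_0},
\qquad\text{so that}\qquad
\rho^2\le(1-\eps)\varrho^2+\frac{C\delta}{\eps\rho_0}.
\]
Therefore $\eps\varrho^2\le(\frac12+Cc_3)\eps\rho_0^2$, a contradiction if $c_3$ is small.

So $\varrho<\rho_0$, and $\ip AP\ge1/\rho_0$ for the leading plane. Lemma~\ref{lem:angle} gives $\sigma(R)\le\pi(4C_1+1)\rho_0<\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}(iii)]
Choose $c_2$ so that $\mu^2\le\eps\rho_0^2/2$. Let $R\ne I$ be a second-order critical point of $L_\mu$, and set
\[
A=\frac dn\sum_{i\notin\cC}w_\mu(\tau_i(R))x_ix_i^\top,\qquad\varrho^2=\rho(R)^2+\mu^2.
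\]
Since $f_\mu$ is concave, a constant plus $Z_\mu-\ip A\cdot$ majorizes $\frac d{1-p}L_\mu$, with equality at $R$. Hence $R$ is a second-order critical point of $Z_\mu-\ip A\cdot$.

By \eqref{eq:Alow}, $A\succeq I/(2\varrho)$. Lemma~\ref{lem:in} and \eqref{eq:Lambda} show that the inlier averages of $\|r_i\|$ and $\|r_i\|^2$ are $\rho+o(1)$ and $\rho^2+o(1)$. So the average of $(\|r_i\|-\rho)^2$ is $o(1)$. The map $s\mapsto(s^2+\mu^2)^{-1/2}$ is $\mu^{-2}$-Lipschitz, whence
\[
\|A-I/\varrho\|_*\le\frac d{n\mu^2}\sum_{i\notin\cC}\big|\|r_i\|-\rho\big|+\frac d\mu\|\Sigma-I\|_2=o(d).
\]
Lemmas~\ref{lem:tame} and~\ref{lem:socp} give $R\in\cB$.

Thus the Hessian of $L_\mu$ has a negative eigenvalue at every critical point outside $\cB$. The function $L_\mu$ is real analytic on a compact manifold, so each of its gradient trajectories converges to a critical point \cite{Loj}. The initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set \cite{BRTW}.
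\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Recovery from a random initial point}\label{sec:main}

\subsection{Regime $\gamma<1$}

Saddle avoidance theorems do not apply to \eqref{eq:flow}, because its trajectories can merge where a residual vanishes. We apply them instead to the limit of $F$ as $N\to\infty$, which is random and is $C^2$ away from $I$.

Put $\mu=(d/n)^{1/10}$ and $Z^{(N)}=Z_\mu$. Theorem~\ref{thm:high}(ii) and Lemma~\ref{lem:tame} hold along every sequence allowed in Section~\ref{sec:high}. So there is $d_0$ such that each holds with probability at least $1-\eps/4$ whenever $d\ge d_0$, $N\ge d_0d$ and $\gamma\le1-\eps$. We enlarge $d_0$ below, depending only on $\eps$.

Fix $d\ge d_0$. Consider any sequence with $N\to\infty$ and $\gamma\le1-\eps$ along which $\gamma$ converges, say to $\gamma_\infty$. Then $n\to\infty$, $\mu\to0$, and $\frac dn\sqrt m=2\gamma\sqrt d$ is bounded. It suffices to prove
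\begin{equation}\label{eq:goal}
\liminf_{N\to\infty}\mathbb P\{\text{every solution started at }R(0)\text{ enters }\cB\}\ge1-\eps/4.
\end{equation}

The expected inlier loss is $\bar F(R)=\Lambda(R-I)$. It is $C^2$ on $\SO(d)\setminus\{I\}$. Indeed, $R-I$ has rank at least two there. The variables $1/\|\Delta x\|$ are locally uniformly integrable on the set of matrices of rank at least two, and they dominate the Hessians of $\Delta\mapsto(\|\Delta x\|^2+s^2)^{1/2}$. The expected Hessians therefore converge locally uniformly as $s\to0$.

\begin{lemma}[Large sample limit]\label{lem:limit}
Let $e_N$ be the supremum of $\|R\Omega-\grad(\bar F+Z^{(N)})(R)\|_F$ over $R\ne I$ and all choices of $\Omega$. Then $e_N\to0$ in probability. Moreover, $Z^{(N)}$ converges in law in $C^2(\SO(d))$ to a random function $Z$. If $\gamma_\infty=0$, then $Z=0$. Otherwise, almost surely all critical points of $\bar F+Z$ in $\SO(d)\setminus\{I\}$ are nondegenerate.
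\end{lemma}

\begin{proof}
\emph{Gradients.} Vanishing residuals contribute at most $d(d+1)/n$, so we may set the corresponding $\beta_i$ to zero. Let $S$ be skew with $\|S\|_F\le1$. For the inliers, apply Theorem~\ref{thm:vc} to $\ip\beta{RSx}$ with $b=v=1$. The resulting error is $O(n^{-1/2})$.

For the outliers, apply it to $\ip{\beta-w_\mu(\tau)r}{RSx}$. This has mean zero, since the conditional mean of the first vector given $x$ is parallel to $Rx$. It is bounded by $1-\|r\|w_\mu(\tau)\le1$, whose law does not depend on $R$ and which tends to zero in $L^2$. We may thus take $b=1$ and $v\to0$ with $v\ge1/n$. Then $\frac dn(v\sqrt{mV}+V)\to0$.

\emph{Tightness.} The derivatives of $f_\mu(\tau(R))$ of order at most three along unit left-invariant vector fields are bounded by $Cw_\mu(\tau)^5$. We have $\frac dnw_\mu^5\le1$, and $\E w_0(\tau)^{10}<\infty$ for $d\ge12$ by \eqref{eq:sphere}. So each such derivative of $Z^{(N)}$ is a sum of independent, centered, uniformly bounded variables with bounded total variance. By Bernstein's inequality, each of its moments is bounded uniformly in $N$ and $R$. Hence $Z^{(N)}$ is bounded in probability in the Sobolev space $W^{3,q}(\SO(d))$ for every finite $q$. For $q>d^2$, this space embeds compactly in $C^2$.

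\emph{The limit.} Write $f_\mu(\tau)=k_\mu\tau+f_\mu^\perp(\tau)$, where $k_\mu=d\,\E[\tau f_\mu(\tau)]\to k_0<0$. Then
\[
Z^{(N)}(R)=\Big\langle k_\mu\frac dn\sum_{i\in\cC}y_ix_i^\top,R\Big\rangle+\frac dn\csum f_\mu^\perp(\tau_i).
\]
The matrix in the first term is uncorrelated with the second term, because
\[
\E[f_\mu^\perp(\tau)yx^\top]=\E[\tau f_\mu^\perp(\tau)]\,R/d=0.
\]
If $\gamma_\infty=0$, all variances tend to zero. Otherwise the central limit theorem and tightness give the limit $Z=\ip\Xi\cdot+Z'$. Here $\Xi$ has i.i.d.\ nondegenerate Gaussian entries and is independent of $Z'$.

Condition on $Z'$, and consider the map $(R,H)\mapsto RH-\grad(\bar F+Z')(R)$ for $R\ne I$ and symmetric $H$. It is a $C^1$ map between manifolds of dimension $d^2$. The preimages of $\Xi$ correspond to the critical points of $\bar F+Z$. At such a preimage, variations of $H$ span the normal space of $\SO(d)$, and the tangential part of the derivative in $R$ is minus the Hessian of $\bar F+Z$. By Sard's theorem, $\Xi$ is almost surely a regular value, and then all these Hessians are invertible.
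\end{proof}

\begin{lemma}[The limiting flow]\label{lem:limflow}
With probability at least $1-\eps/4$, the gradient flow of $\bar F+Z$ enters $\cB$ from almost every initial point.
\end{lemma}

\begin{proof}
For $R\ne I$, put $r=(R-I)x$ and $A=d\,\E[xx^\top/\|r\|]$. The argument for \eqref{eq:Alow} gives $A\succeq I/(2\rho)$. If $Z=0$, then as in Lemma~\ref{lem:dyn} we have $\dot\sigma=-\frac12\sin\sigma\ip AP\le-\frac14\sin\sigma$. This settles the case $\gamma_\infty=0$, because $\{\sigma=\pi\}$ is a null set.

Let $\gamma_\infty>0$. Tameness is a closed condition, so $Z$ is tame with probability at least $1-\eps/4$. Work on this event, and let $R\ne I$ be a second-order critical point of $\bar F+Z$. By concavity of $f_0$, it is also one of $Z-\ip A\cdot$. We check the remaining hypothesis of Lemma~\ref{lem:socp}, with $\varrho=\rho$.

Suppose $\rho\ge\rho_0$. Since $\|R-I\|_2\le2$, the number $k$ of singular values of $R-I$ that are at least $\rho/\sqrt2$ satisfies $k\ge d\rho^2/8$. The squared norm of a projection of $x$ of rank $k$ has a beta law. So for large $d_0$,
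\[
\E\|r\|^{-2}\le\frac2{\rho^2}\cdot\frac{d-2}{k-2}\le C\rho_0^{-4}.
\]
Also $\E(\|r\|-\rho)^2=2\rho(\rho-\E\|r\|)\le16/\sqrt d$ by \eqref{eq:Lambda}. By Cauchy--Schwarz,
\[
\|A-I/\rho\|_*\le d\,\E\frac{\big|\|r\|-\rho\big|}{\rho\|r\|}\le C\rho_0^{-3}d^{3/4}\le\delta d
\]
for large $d_0$. Lemma~\ref{lem:socp} therefore applies, and $R\in\cB$.

By Lemma~\ref{lem:limit}, the compact set $\SO(d)\setminus\cB$ thus contains finitely many critical points, each nondegenerate and of positive index. A trajectory that stays in this set converges to one of them. Their stable manifolds have positive codimension, and hence measure zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Modify $\bar F$ inside $\{\sigma<\theta/2\}$ so that it is $C^2$ everywhere. This does not affect whether a curve enters $\cB$. Let $\mathcal O$ be the set of triples $(\tilde Z,Q,e)\in C^2\times\SO(d)\times[0,\infty)$ with the following property: no absolutely continuous curve $R:[0,\infty)\to\SO(d)\setminus\cB$ starts at $Q$ and satisfies $\|\dot R+\grad(\bar F+\tilde Z)(R)\|_F\le e$ almost everywhere.

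If the gradient trajectory of $\bar F+\tilde Z$ from $Q$ enters the open set $\cB$, then $(\tilde Z,Q,0)$ lies in the interior of $\mathcal O$, by Gronwall's inequality. By Lemma~\ref{lem:limit}, $(Z^{(N)},R(0),e_N)$ converges in law to $(Z,R(0),0)$, with $R(0)$ independent of $Z$. By Lemma~\ref{lem:limflow}, this limit lies in the interior of $\mathcal O$ with probability at least $1-\eps/4$. The portmanteau theorem gives \eqref{eq:goal}.
\end{proof}

\subsection{Regime $\gamma>1$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
At $R=I$ we have $\Oout=-\frac dnW$, where
\[
W=\sum_{i\in\cC}\xi_i,\qquad\xi_i=\frac{\sk(y_ix_i^\top)}{\|x_i-y_i\|}.
\]
The $\xi_i$ are centered, and $\|\xi_i\|_F^2=(1+\tau_i)/4$. Decomposing $y_i$ along $x_i$ and its orthogonal complement gives $\E\ip{\xi_i}S^2=\|S\|_F^2/(2d(d-1))$ for skew $S$. Consequently
\[
\E\|W\|_F^2=\frac m4,\qquad\mathrm{Var}\,\|W\|_F^2=\frac m{16d}+\frac{m(m-1)}{4d(d-1)}\le\frac{m^2}d.
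\]
Let $S=W/\|W\|_F$, which is independent of the inliers. Given $S$, the sum $\sum_{i\notin\cC}\|Sx_i\|$ has mean at most $n/\sqrt d=\sqrt m/(2\gamma)$ and variance at most $n/d\le\sqrt{m/d}$. By Chebyshev's inequality, with probability at least $1-C/(\eps^2\sqrt d)$,
\[
\sum_{i\notin\cC}\|Sx_i\|\le\Big(1-\frac\eps4\Big)\frac{\sqrt m}2<\|W\|_F.
\]
On this event, $\ip\Omega S<0$ for every choice of $\Omega$ at $I$, so $0\notin\partial_RL(I)$. The generalized gradient is upper semicontinuous with compact values. Hence $\ip{\dot R}S$ is bounded below by a positive number in a neighborhood of $I$, and no solution can remain in that neighborhood.
\end{proof}

\section{Conclusion}

For large $d$ and $N/d$, the LUD on $\SO(d)$ recovers the ground truth when the number of inliers exceeds $(\frac12+o(1))\sqrt{md}$, and fails when it is below $(\frac12-o(1))\sqrt{md}$. Stationarity, global optimality and convergence from an uninformed initial point share this threshold. Two questions remain open. We have no explicit bound on the sample size $N_0$ beyond which the initial smoothing can be dropped. We have also not determined the sharp constant when $N/d$ stays bounded.

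\appendix

\section{Proof of Lemmas~\ref{lem:out1} and~\ref{lem:out2}: Estimates for the corrupted terms}\label{app:out}

We truncate the weights at $\tau=1/2$, that is, at $\|r\|=1$. The truncated weights are Lipschitz. The remainder involves only the set $\cH(R)=\{i\in\cC:\tau_i(R)>1/2\}$.

\begin{lemma}[Lipschitz weights]\label{lem:light}
Let $\psi:[-1,1]\to[-1,1]$ be $1$-Lipschitz, and let $u\ge d$. With probability at least $1-Ce^{-u}$, for all $R$ and all planar generators $J$,
\[
\Big\|\csum\psi(\tau_i)y_ix_i^\top\Big\|_2\le C\frac{\sqrt{mu}+u}d,\qquad
\Big|\csum\psi(\tau_i)\ip{y_i}{RJx_i}^2\Big|\le C\Big(\frac{\sqrt{mu}}{d^2}+\frac ud\Big).
\]
If $\psi(0)=0$, then also $\E\sup_R\|\csum\psi(\tau_i)y_ix_i^\top\|_*\le C(\sqrt m+d)$.
\end{lemma}

\begin{proof}
Let $\xi=\xi(x,y)$ satisfy $\E|\xi|^k\le k!\,v^2b^{k-2}$ for all integers $k\ge2$, and put $\mathcal S=\sup_R|\csum\xi_i\psi(\tau_i)|$. Applying \eqref{eq:contr} to $\psi-\psi(0)$ gives
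\[
\E\mathcal S\le Cv\sqrt m+4\,\E\Big\|\sum_{i\in\cC}\zeta_i\xi_iy_ix_i^\top\Big\|_*\le Cv\sqrt{md},
\]
where we used $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$. The Doob martingale differences of $\mathcal S$ are bounded by $|\xi_i|+\E|\xi|$. By the martingale Bernstein inequality, $\mathcal S\le C(v\sqrt{mu}+bu)$ with probability at least $1-e^{-13u}$.

Let $v_1,\dots,v_4$ be unit vectors. For $\xi=\ip{v_1}x\ip{v_2}y$, we can take $v=b=C/d$ by \eqref{eq:sphere}. For $\xi=\ip{v_1}x\ip{v_2}y\ip{v_3}x\ip{v_4}y$, we have $\E|\xi|^k\le\min\{1,2k/d\}^{2k}\le(2k/d)^{k+2}$, so we can take $v=C/d^2$ and $b=C/d$.

The norm of a multilinear form of order at most four is at most twice its maximum over $1/8$-nets of the sphere. These nets give at most $17^{4d}\le e^{12u}$ tuples. A union bound proves the first two estimates, since $\ip y{RJx}^2$ is a signed sum of four products of the second kind.

For the last estimate, consider $\psi(\tau(R))\ip y{Bx}$, indexed by $R$ and by $B$ with $\|B\|_2\le1$. The sub-gaussian norm of $\ip y{Bx}$ is at most $C\|B\|_2/\sqrt d$, and $|\psi(\tau)|\le|\tau|$. Hence the increments of this family have sub-exponential norm at most $\frac Cd(\|R-R'\|_2+\|B-B'\|_2)$. The index set has $2^{-j}$-nets of cardinality $e^{Cd^2(j+1)}$ in this metric. Chaining from $B=0$ with Bernstein's inequality bounds the expected supremum of the centered sum by
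\[
\frac Cd\sum_{j\ge0}2^{-j}\Big(\sqrt{md^2(j+1)}+d^2(j+1)\Big)\le C(\sqrt m+d).\qedhere
\]
\end{proof}

In the next two lemmas, $d$ exceeds a universal constant $d_1$.

\begin{lemma}[Small residuals, moderate samples]\label{lem:few}
Let $N\le d^{20}$ and $\ell=\log(2+m/d)$. With probability at least $1-Ce^{-cd}$, the following holds for all $R$. We have $|\cH(R)|\le500d$. The matrices with columns $(x_i)_{i\in\cH(R)}$ and $(y_i)_{i\in\cH(R)}$ have operator norm at most $C\sqrt\ell$. If $\sigma(R)\le1/4$, then $\cH(R)$ is empty.
\end{lemma}

\begin{proof}
For fixed $R$, \eqref{eq:sphere} gives $m\,\mathbb P\{\tau\ge1/4\}\le me^{-d/64}\le e^{-d/128}$. Taking $R=I$ proves the last claim. The group has a $1/4$-net in operator norm with at most $9^{d^2}$ points. So the probability that some $|\cH(R)|$ is at least $k=500d$ is at most $9^{d^2}e^{-kd/128}\le e^{-d^2}$. Finally, $\cC$ has at most $e^{Cd\ell}$ subsets of size $\min\{k,m\}$. Apply \eqref{eq:cov} to each of them, with $u$ a large multiple of $d\ell$.
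\end{proof}

\begin{lemma}[Small residuals, large samples]\label{lem:sing}
Let $g_\vartheta$ be semialgebraic with at most $2d^2$ parameters, which include $R$. Suppose that $|g_\vartheta|\le\min\{\|r\|^{-3},b\}\mathbf 1_{\{\|r\|<1\}}$ for some $b\ge1$. Then
\[
\E\sup_\vartheta\Big|\csum g_\vartheta(x_i,y_i)\Big|\le C\big(e^{-cd}\sqrt m+d^3b\log(eb)\big).
\]
\end{lemma}

\begin{proof}
Let $j_*=\lfloor\log_8b\rfloor$. Split $g_\vartheta$ according to the events $2^{-j-1}\le\|r\|<2^{-j}$ for $0\le j<j_*$, and $\|r\|<2^{-j_*}$ for $j=j_*$. Piece $j$ is bounded by $b_j=8^{j+1}$. By \eqref{eq:sphere}, it is nonzero with probability at most $(3/4)^{(j+1)(d-1)/2}$. Apply Theorem~\ref{thm:vc} with $v_j=b_j(3/4)^{(j+1)(d-1)/4}\le e^{-c(j+1)d}$ and $V_j\le Cd^3(j+1)$, and sum over $j$.
\end{proof}

Put $\psi_\mu(\tau)=w_\mu(\min\{\tau,1/2\})$. Both $\psi_\mu$ and $\psi_\mu^3/3$ are $1$-Lipschitz with values in $[0,1]$. We have $\beta_i=\psi_0(\tau_i)r_i+h_i$, where $h_i=(1-\|r_i\|)_+\beta_i$. Since $\E[\psi_0(\tau)yx^\top]$ is a multiple of $R$,
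\begin{equation}\label{eq:split}
\Oout=-\frac dn\sk\Big(R^\top\csum\psi_0(\tau_i)y_ix_i^\top\Big)+\frac dn\Theta,\qquad\Theta=\sum_{i\in\cH(R)}\sk(R^\top h_ix_i^\top).
\end{equation}
On the event of Lemma~\ref{lem:few},
\begin{equation}\label{eq:Theta}
\|\Theta\|_F\le C\sqrt{d\ell},\qquad\text{and }\Theta=0\text{ if }\sigma(R)\le1/4.
\end{equation}
In general, $\|\Theta\|_F$ is the supremum of $\sum_{i\in\cC}\ip{h_i}{RSx_i}$ over skew $S$ with $\|S\|_F\le1$. These summands are centered. Setting $h_i=0$ when $r_i=0$ makes them a semialgebraic family and changes the sum by at most $1$.

\begin{proof}[Proof of Lemma~\ref{lem:out1}]
Take $u=d+\log N$, so that $u\le N$. Lemma~\ref{lem:light} bounds $G$ and the first term of \eqref{eq:split} by $C\eta_0$ in operator norm. It remains to show $\|\Theta\|_F\le C\sqrt{Nu}/d$ in the stated region.

If $N>d^{20}$, apply Theorem~\ref{thm:vc} with $b=1$ and $v=(3/4)^{(d-1)/4}$. With probability at least $1-1/N$, for all $R$,
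\[
\|\Theta\|_F\le C\big(v\sqrt{N(d^3+\log N)}+d^3+\log N\big)\le C\sqrt{Nu}/d.
\]
If $N\le d^{20}$ and $d>d_1$, use \eqref{eq:Theta}. Here $e^{-cd}\le C/N$, and $d\ell\le CN/d$ when $N\ge d^2\log d$. In the remaining case $N\le d_1^{20}$, and the probability bound is trivial for large $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:out2}]
Apply Lemma~\ref{lem:light} with $u=d$, for the given $\mu$ and for $\mu=0$. The matrices $G$ and $\tilde E_\mu=\frac dn\csum\psi_\mu(\tau_i)y_ix_i^\top$ have operator norm at most $C(\gamma+d/n)$. Applying the lemma to $\psi_\mu-\psi_\mu(0)$ and to $\psi_\mu^3/3$ gives
\[
\E\sup_R\|\tilde E_\mu-\kappa G\|_*\le C\Big(\gamma\sqrt d+\frac{d^2}n\Big)=o(d),\qquad
\frac dn\Big|\csum\psi_\mu(\tau_i)^3\ip{y_i}{RJx_i}^2\Big|=o(1).
\]
Since $\|\cdot\|_F^2\le\|\cdot\|_2\|\cdot\|_*$, we also have $\|\tilde E_0-G\|_F=o(\sqrt d)$. Three remainders are left to control: $\frac dn\Theta$, $E_\mu-\tilde E_\mu$, and
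\[
\mathcal Q=\frac dn\csum(w_\mu^3-\psi_\mu^3)(\tau_i)\ip{y_i}{RJx_i}^2.
\]

Suppose $N>d^{20}$. Then $n\ge cd^{10}$, because $N\le O(n^2/d)$. Apply Lemma~\ref{lem:sing} with $b=n^{3/10}\ge\mu^{-3}$, testing the two matrix remainders against the Frobenius unit ball. All three remainders have expected supremum
\[
O\big(\sqrt d\,e^{-cd}+d^4n^{-7/10}\log n\big)=o(1).
\]

Suppose $N\le d^{20}$. Then $d\ell/n\to0$, because $m/d=4\gamma^2(n/d)^2$. By \eqref{eq:Theta}, $\frac dn\|\Theta\|_F=o(\sqrt d)$, and $\Theta$ vanishes when $\sigma\le1/4$. The expectations subtracted in the other two remainders are at most $\frac dnm\mu^{-3}(3/4)^{(d-1)/2}=o(1)$. The uncentered sum in $E_\mu-\tilde E_\mu$ has operator norm at most $Cd\ell/(n\mu)\le C(d/n)^{9/10}\ell=o(1)$, by Lemma~\ref{lem:few}. The uncentered sum in $\mathcal Q$ is nonnegative, so $\mathcal Q\ge-o(1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rmt}: Nuclear norm of $aI+G$}\label{app:rmt}

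\emph{Reduction to a Gaussian matrix.} Let $X,Y$ be the $d\times m$ matrices of corrupted points; we may assume $m\ge1$. Multiply the columns of $Y$ by independent radii $\chi_i$ to obtain a matrix $\tilde Y$ with i.i.d.\ $\mathcal N(0,1/d)$ entries. Then
\[
\E\|(\tilde Y-Y)X^\top\|_F^2=m\,\E(\chi_1-1)^2\le2m/d.
\]
On an enlarged probability space we can write $\tilde YX^\top=\Gamma(XX^\top)^{1/2}$, where $\Gamma$ is $d\times d$, has i.i.d.\ $\mathcal N(0,1/d)$ entries, and is independent of $X$. Moreover,
\[
\E\big\|\Gamma\big((XX^\top)^{1/2}-\sqrt{m/d}\,I\big)\big\|_F^2\le\frac dm\,\E\Big\|XX^\top-\frac mdI\Big\|_F^2\le d.
\]
Hence $\|G-\sqrt2\gamma\Gamma\|_F=o(\sqrt d)$. This proves the statements on the trace and the skew part, and the whole lemma if the limit $\gamma$ is zero. From now on $\gamma>0$ denotes the limit.

\emph{The limiting singular values.} We use the theorem of Dozier and Silverstein \cite{DS}. In the present case, it states that the empirical law of the singular values of $aI+\sqrt2\gamma\Gamma$ converges to a deterministic law $\nu_a$, and that $\mathfrak m(z)=\int(\lambda^2-z)^{-1}d\nu_a(\lambda)$ satisfies
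\[
\frac1{\mathfrak m}=\frac{a^2}{1+2\gamma^2\mathfrak m}-(1+2\gamma^2\mathfrak m)z,\qquad\operatorname{Im}z>0.
\]
Second moments are bounded, so $\frac1d\|aI+G\|_*\to\phi(a):=\int\lambda\,d\nu_a$. The convergence is uniform for bounded $a$, since both sides are $1$-Lipschitz in $a$.

For $s>0$, put $g=s\,\mathfrak m(-s^2)$ and $\omega=s+2\gamma^2g\ge s$. By continuity the equation holds at $z=-s^2$, where it reads
\[
g=\frac\omega{a^2+\omega^2},\qquad s=s(\omega):=\omega\Big(1-\frac{2\gamma^2}{a^2+\omega^2}\Big).
\]
Let $\omega_0=(2\gamma^2-a^2)_+^{1/2}$. The function $s(\omega)$ is negative on $(0,\omega_0)$. On $(\omega_0,\infty)$ it increases from $0$ to $\infty$ with positive derivative. So $\omega$ is a smooth function of $(a,s)$.

\emph{The derivative of $\phi$.} Define
\[
\Phi(a,s)=\frac12\log(a^2+\omega^2)-\frac{(\omega-s)^2}{4\gamma^2}.
\]
The right side is stationary in $\omega$, so $\partial_s\Phi=g$ and $\partial_a\Phi=a/(a^2+\omega^2)$. It follows that $\Phi=\frac12\int\log(\lambda^2+s^2)\,d\nu_a$, because both sides have $s$-derivative $g$ and equal $\log s+o(1)$ as $s\to\infty$. The identity $\int_0^\infty\log(1+\lambda^2/s^2)\,ds=\pi\lambda$ now gives $\phi(a)=\frac2\pi\int_0^\infty(\Phi-\log s)\,ds$.

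We may differentiate under the integral, since $\omega\ge s$. Changing variables and integrating by parts,
\begin{align*}
\phi'(a)&=\frac2\pi\int_0^\infty\frac{a\,ds}{a^2+\omega^2}
=\frac2\pi\int_{\omega_0}^\infty\frac{2a\omega\,s(\omega)}{(a^2+\omega^2)^2}\,d\omega\\
&\ge\frac{4a}\pi\int_0^\infty\Big(\frac{\omega^2}{(a^2+\omega^2)^2}-\frac{2\gamma^2\omega^2}{(a^2+\omega^2)^3}\Big)d\omega
=\frac{4a}\pi\Big(\frac\pi{4a}-\frac{2\gamma^2\pi}{16a^3}\Big)=1-\frac{\gamma^2}{2a^2}.
\end{align*}
Equality holds when $\omega_0=0$. Thus $\phi(a)-a-\gamma^2/(2a)$ is nondecreasing, and it is constant for $a\ge\sqrt2\gamma$. Comparing the nuclear norm with the trace and the Frobenius norm gives $a\le\phi(a)\le(a^2+2\gamma^2)^{1/2}$. Letting $a\to\infty$ shows that the constant is zero.\qed

\end{document}
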